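# Link-State Routing with Waypoints Can Be Both Stable and Near-Optimal

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Exponential splitting makes link-state routing optimal, but on paths of $H$ links a relative weight error of order $1/H$ can move nearly all of the traffic. This paper shows that near-optimal routing need not be so sensitive. We give a protocol for any directed $N$-node network that uses one weight per link and a stack of $O(\log N)$ waypoints per packet. It matches the link loads of any routing up to a factor $1+\varepsilon$ and an arbitrarily small additive error. Relative errors in the weights are amplified by only $O(\varepsilon^{-1}\log^3N)$ in the load of every link, even when routers disagree about the weights.

Each link can therefore set its weight from its own load, without knowing the traffic matrix. For convex link costs with a bounded ratio of slopes, such as the Fortz–Thorup cost, and steady traffic, the weights come to rest and only polylogarithmically many rounds are far from optimal. The bound extends to changing traffic and link failures. For maximum link utilization, a variant gives a time-averaged guarantee in symmetric networks. In contrast, if weights are kept within the range of the marginal costs, every destination-based protocol needs amplification $\Omega(\sqrt N)$ to be near-optimal, and $\Omega(\sqrt N)$ rounds under one-step updates.

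## 1. INTRODUCTION

In a link-state network, each link advertises a weight and routers derive their routes from those weights. Xu, Chiang and Rexford [1, 2] showed that this suffices for optimal traffic engineering (TE) when traffic is split exponentially in path length. Their weights are computed offline from a known traffic matrix. They also draw a parallel with congestion control, where links adjust their prices in the live network.

That parallel suggests running the weights live as well. The ARPANET did so, and its routes oscillated [5, 6]. We ask whether some other way of turning weights into routes is near-optimal and also insensitive enough to run in a feedback loop.

### 1.1 Limitations of Exponential Splitting

Suppose that two disjoint paths of $H$ links share a demand evenly, and that all weights are at least 1. Raise the weights on one path by the fraction $5/H$. Under exponential splitting, its share falls below 1%. Weights must therefore be precise and consistent across routers, and they must move in small steps. Oscillation at large steps is reported in [1], which leaves the choice of step open.

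Path length also appears outside link-state routing. The distributed algorithms of Awerbuch, Khandekar and Rao [8], and the stateless algorithm of Awerbuch and Khandekar [7], have convergence times linear in $H$ up to logarithmic factors. HALO [15] is an adaptive hop-by-hop scheme that keeps splitting ratios as state. OnlineTE [14] combines a coordinator with switches that know their own demands.

### 1.2 Stable Routing Using Link Weights

Our protocol, *nested splitting*, picks a waypoint with probability proportional to an inverse power of the length through it. It then treats both halves of the trip in the same way. Each link of a route is determined by $\lceil\log_2N\rceil$ choices, and each choice depends only on ratios of lengths. We prove four results.

- The protocol is near-optimal for every traffic matrix, and its *gain*, the amplification of relative weight errors, is $O(\varepsilon^{-1}\log^3N)$ (Theorem 1).
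- For costs whose slopes vary by a factor $R$, a memoryless rule at each link tracks the optimum, with overhead polynomial in $R$, $1/\varepsilon$, $\log N$ and the age of the routers' information (Theorem 2).
- In symmetric networks with steady, routable traffic, three numbers per link keep every utilization near or below 1 on average over polylogarithmic windows (Theorem 3).
- With weights confined to the range of the marginal costs, no destination-based protocol achieves either of the first two results (Theorem 4).

| | Destination-based splitting | Nested splitting |
|---|---|---|
| Weights per link | One | One |
| Packet carries | Destination | $O(\log N)$ waypoints |
| Traffic engineering | Optimal, if exponential [2] | *Within $1+\varepsilon$* |
| Worst-case gain | *$\Omega(\sqrt N)$* | *$O(\log^3N)$* |
| Rounds far from optimal | *$\Omega(\sqrt N)$* | *$O(\log^3N)$* |

**Table 1: Comparison for fixed $\varepsilon$ and $R$ (new results in italics). The lower bounds use the assumptions of Theorem 4.**

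Several ingredients come from earlier work. Fong et al. [4] proposed inverse-power splitting, without nesting. The closest result is that of Kumabe and Yoshida [9], who recurse on a random pivot to obtain $(1+\varepsilon)$-approximate shortest paths with Lipschitz constant $O(\varepsilon^{-1}\log^3N)$. The use of that recursion for stability is theirs. Their bound concerns the expected total change in the output. TE needs two further properties: a multiplicative bound on *each* link, and loads that are nearly the gradient of a concave function.

We view price adjustment as gradient ascent, following [1, 10], and limit the size of each step, following [6, 7]. Section 5.2 repairs flows by oblivious routing [11], as centralized undirected flow algorithms do [12].

Section 2 gives definitions. Section 3 presents the protocol, the update rule and the main theorems. Sections 4 and 5 contain the proofs and the extension to symmetric networks. Section 6 proves the lower bound, and Section 7 concludes.

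## 2. BACKGROUND ON OPTIMAL TE

### 2.1 Definitions of Optimality

The network is a simple directed graph with $N\ge3$ nodes, $E$ links and capacities $c_e>0$. The traffic matrix $D(s,t)\ge0$ is zero unless $t\ne s$ is reachable from $s$. A *routing* gives each connected pair a unit flow $x_{s,t}$, and its load vector is $f=\sum_{s,t}D(s,t)x_{s,t}$. Vector inequalities are entrywise, and $[z]^+=\max(z,0)$.

We use the two objectives of [1]. The first is the maximum utilization $\max_e f_e/c_e$. The second is the total cost $\Phi(f)=\sum_e\Phi_e(f_e)$, whose minimum over all routings is denoted $\mathrm{OPT}$. Each $\Phi_e$ is convex, with $\Phi_e(0)=0$ and right derivative $\Phi_e'$. The costs have *slope ratio* $R$ if

$$0<a_e:=\Phi'_e(0)\le\Phi'_e(y)\le Ra_e\qquad\text{for all }y\ge0.$$

The Fortz–Thorup cost [3] used in [1] has $R=5000$ on every network.

We compare $\Phi(f/(1+\varepsilon))$ with $\mathrm{OPT}$. This also bounds the unscaled cost, because $\Phi(f)\le(1+R\varepsilon)\Phi(f/(1+\varepsilon))$.

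### 2.2 Definition of Stability

A *link-state protocol* on a given network maps positive weights $w$ to a routing $x(w)$. Two nonnegative vectors $u,u'$ are *$\delta$-close* if $e^{-\delta}u\le u'\le e^\delta u$.

The protocol has *gain* $L$ if $x_{s,t}(w)$ and $x_{s,t}(w')$ are $L\delta$-close for all pairs whenever $w$ and $w'$ are $\delta$-close. The loads are then $L\delta$-close for every traffic matrix.

**Fact 1.** *A protocol whose average route length is always within $1+\varepsilon$ of the shortest has gain $\Omega(\varepsilon^{-1}\log N)$ on some network.*

**Proof:** Take $N-2$ parallel two-link paths with equal weights. One of them has share at most $1/(N-2)$. Multiplying all other weights by $1+2\varepsilon$ forces its share up to at least $1/2$. Hence $(1+2\varepsilon)^L\ge(N-2)/2$. ■

## 3. STABLE TE WITH LINK WEIGHTS

Fix $\varepsilon\in(0,1]$ and set

$$\eta=\frac{\varepsilon}{20},\quad K=\lceil\log_2N\rceil,\quad p=\left\lceil\frac{K\ln N}{\eta}\right\rceil,\quad L=2(p+1)K=O(\varepsilon^{-1}\log^3N).$$

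### 3.1 The Nested Splitting Protocol

Routers compute soft distances $d^0,\dots,d^K$. Put $d^k(t,t)=0$. For $s\ne t$, let $d^0(s,t)=w_{s,t}$ if $(s,t)$ is a link, and $\infty$ otherwise. For $k\ge1$, $s\ne t$ and $v\ne s$, write $\ell_v=d^{k-1}(s,v)+d^{k-1}(v,t)$ and define

$$d^k(s,t)=\Big(\sum_{v\ne s}\ell_v^{-p}\Big)^{-1/p},\qquad \sigma^k_{s,t}(v)=\frac{\ell_v^{-(p+1)}}{\sum_{u\ne s}\ell_u^{-(p+1)}}. \tag{1}$$

Infinite lengths contribute zero, and $\sigma^k_{s,t}$ is used only when $d^k(s,t)$ is finite.

Since $d^k(s,t)\le\min_v\ell_v$, induction shows that $d^k(s,t)$ is at most the length of any $s$–$t$ path with at most $2^k$ links. It is finite exactly when such a path exists. In particular, $d^K(s,t)$ is at most the shortest distance.

A packet for $t$ enters the network with the single label $(t,K)$.

> While the stack is not empty, let $(t,k)$ be its top label.
> 1. If $t=s$, pop the label.
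> 2. Else if $k=0$, send the packet over link $(s,t)$ and stop.
> 3. Else draw $v$ from $\sigma^k_{s,t}$, replace the label by $(t,k-1)$, and push $(v,k-1)$.

**Algorithm 1:** Forwarding at router $s$

The stack holds at most $K+1$ labels. Every packet is delivered, with an empty stack, within $2^K<2N$ hops. A route may revisit a node, and our loads count every crossing. The expected crossing counts satisfy

$$x^k_{s,t}=\sum_{v\ne s}\sigma^k_{s,t}(v)\big(x^{k-1}_{s,v}+x^{k-1}_{v,t}\big), \tag{2}$$

where $x^k_{t,t}=0$ and $x^0_{s,t}$ is the indicator of link $(s,t)$. The routing is $x=x^K$. We write $F(w)$ for its load vector.

**Theorem 1.** *On every directed network, nested splitting has the following properties.*

*(a) It has gain $L$. More strongly, if each router uses its own weight vector and all these vectors are $\delta$-close to $w$, the loads are $L\delta$-close to $F(w)$.*

*(b) Let $\tilde c>0$ dominate the loads of some routing of $D$. Then there are weights $w$ for which the loads are at most $(1+\varepsilon)\tilde c$ whenever every router's weights are $(\eta/L)$-close to $w$.*

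*(c) If routers know the capacities, $O(\log\log N+\log(1/\varepsilon))$ bits per link specify weights whose maximum utilization is within a factor $1+\varepsilon$ of optimal.*

In (b), $\tilde c$ can be the optimal loads for any objective (the "necessary capacities" of [1]), with zeros replaced by arbitrarily small positive numbers.

### 3.2 Algorithm for Updating Link Weights

Time proceeds in rounds $\tau=1,2,\dots$, and initially $w_e=a_e$. The model allows the following disturbances.

- The traffic matrix $D^\tau$ is arbitrary and unknown.
- For each link, each router may use the weight from any of the latest $\Delta$ rounds. The case $\Delta=1$ means that all routers are current.
- Links may fail permanently between rounds. Routers learn of a failure before the next round, and pairs with positive demand remain connected.
- The measured loads $\hat f$ need only be $\eta$-close to the true loads $f^\tau$.

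Let $\delta=\eta/(L\Delta)$. At the end of each round, every link runs the following rule.

> 1. Set $y_e=e^{-12\eta}\hat f_e$ and $Y_e=e^{-4\eta}\hat f_e$.
> 2. If $\Phi'_e(y_e)\ge e^{\delta}w_e$, set $w_e\leftarrow e^{\delta}w_e$.
> 3. Else if $\Phi'_e(Y_e)\le e^{-\delta}w_e$, set $w_e\leftarrow e^{-\delta}w_e$.

**Algorithm 2:** Weight update at link $e$

The weight moves one step toward the marginal cost and stays in $[a_e,Ra_e]$. The link remembers nothing else. The step does not depend on the traffic, the capacities or the costs.

Let $\mathrm{OPT}_\tau$ be the optimum for the traffic and topology of round $\tau$. Let $\mathrm{dist}_\tau$ be the distance in that topology under the weights $a$. The total *decrease* in traffic is

$$V_T=\sum_{\tau=2}^T\sum_{s,t}\big[D^{\tau-1}(s,t)-D^\tau(s,t)\big]^+\,\mathrm{dist}_{\tau-1}(s,t).$$

**Theorem 2.** *Consider any directed network with costs of slope ratio $R$, and let $C=2R/(\eta\delta)=O(R\Delta\varepsilon^{-3}\log^3N)$. Under Algorithms 1 and 2, for every $T$,*

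$$\sum_{\tau=1}^T\Big[\Phi\Big(\frac{f^\tau}{1+\varepsilon}\Big)-\mathrm{OPT}_\tau\Big]^+\le C\,(\mathrm{OPT}_T+R\,V_T). \tag{3}$$

*If the traffic and topology are fixed, at most $C/\varepsilon$ rounds have $\Phi(f^\tau/(1+\varepsilon))>(1+\varepsilon)\mathrm{OPT}$. In that case the weights change only finitely often, and afterwards $\Phi(f^\tau/(1+\varepsilon))\le\mathrm{OPT}$.*

The benchmark in (3) is reoptimized in every round. Traffic increases and link failures add no term of their own, however many there are.

## 4. THEORETICAL FOUNDATIONS

The proofs rest on two facts. The loads are nearly the gradient of a concave function of the weights. That gradient also changes very little, on every link, when all weights move by one step. Staleness, measurement error and simultaneous updates can therefore be treated as one small multiplicative error.

### 4.1 Bounding the Gain

**Lemma 1.** *If every router's weights are $\delta$-close to $w$, the resulting $x^k_{s,t}$ is $2(p+1)k\delta$-close to $x^k_{s,t}(w)$.*

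**Proof:** Each finite $d^k(s,t)$ is nondecreasing and homogeneous of degree one in the weights. So every length $\ell_v$ that a router computes is $\delta$-close to its value at $w$. By (1), every probability is $2(p+1)\delta$-close to its value at $w$. Recurrence (2) still holds, with $\sigma^k_{s,t}$ computed by router $s$, and all its terms are nonnegative. Induction on $k$ completes the proof. ■

This proves Theorem 1(a).

### 4.2 A Concave Potential

Define $\Psi(w)=\sum_{s,t}D(s,t)\,d^K(s,t)$, summing over pairs with positive demand.

**Lemma 2.** *On positive weights, $\Psi$ is smooth, concave, nondecreasing and homogeneous of degree one. If $f^*$ is the load vector of any routing of $D$, then*

$$\nabla\Psi(w)\le F(w)\le e^\eta\,\nabla\Psi(w),\qquad w\cdot\nabla\Psi(w)=\Psi(w)\le w\cdot f^*. \tag{4}$$

**Proof:** The function $M(\ell)=(\sum_v\ell_v^{-p})^{-1/p}$ is a multiple of a power mean with negative exponent. It is therefore smooth, concave, nondecreasing and homogeneous. These properties pass to each finite $d^k(s,t)$ by induction.

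The numbers $\pi_v=(M/\ell_v)^p$ form a probability vector with at most $N$ entries. Hence $\rho=\sum_v\pi_v^{1+1/p}$ lies in $[N^{-1/p},1]$. Also,

$$\partial M/\partial\ell_v=(M/\ell_v)^{p+1}=\rho\,\sigma^k_{s,t}(v).$$

So $\nabla d^k$ obeys recurrence (2) with an extra factor $\rho$, and has the same base case. By induction,

$$\nabla d^k(s,t)\le x^k_{s,t}\le N^{k/p}\,\nabla d^k(s,t).$$

Since $N^{K/p}\le e^\eta$, the first part of (4) follows. The second part is Euler's identity, together with the fact that $d^K$ is at most the shortest distance. ■

### 4.3 Near-Optimal Weights

**Proof of Theorem 1(b, c):** Start from $w_e=1/\tilde c_e$. While some link has $F_e(w)>e^{3\eta}\tilde c_e$, multiply its weight by $e^{\eta/L}$.

Let $w'$ be the result of one such step. By Lemmas 1 and 2,

$$\partial_e\Psi(w')\ge e^{-2\eta}F_e(w)>e^\eta\tilde c_e.$$

Concavity gives $\Psi(w')-\Psi(w)\ge e^\eta\,\tilde c\cdot(w'-w)$. Summing over the steps and using (4), at all times

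$$e^\eta(\tilde c\cdot w-E)\le\Psi(w)\le\tilde c\cdot w.$$

Thus $\tilde c\cdot w\le2E/\eta$, and each weight is raised at most $(L/\eta)\ln(2E/\eta)$ times. When the process stops, $F(w)\le e^{3\eta}\tilde c$. The allowed errors cost another factor $e^\eta$, and $e^{4\eta}\le1+\varepsilon$. This proves (b).

For (c), assume $D\ne0$ and let $\tilde c$ be $c$ times the optimal utilization. Scaling all weights does not change the routing. So we may take $w_e=e^{n_e\eta/L}/c_e$, where $n_e$ is the number of raises. This integer is bounded by a polynomial in $\log N$ and $1/\varepsilon$. ■

### 4.4 One Round of Updates

Let $\Phi_e^*(u)=\sup_{z\ge0}(uz-\Phi_e(z))$. This function is convex, nonnegative and nondecreasing, and it vanishes on $[0,a_e]$. Define

$$Q(w)=e^{-8\eta}\Psi(w)-\sum_e\Phi_e^*(w_e).$$

For optimal loads $f^*$, inequality (4) gives

$$Q(w)\le\sum_e\big(w_ef^*_e-\Phi^*_e(w_e)\big)\le\mathrm{OPT}. \tag{5}$$

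Algorithm 2 raises a weight only to a value at most $\Phi'_e(y_e)$. So $\Phi^*_e$ is finite at every weight that occurs.

**Lemma 3.** *Suppose that a round with loads $f$ changes the weights from $w$ to $w'$. Let $\Gamma=Q(w')-Q(w)$, evaluated with that round's traffic and topology. Then $\Gamma\ge0$, with $\Gamma>0$ if some weight rises, and*

$$\Phi\big(f/(1+\varepsilon)\big)\le\mathrm{OPT}+C\,\Gamma.$$

**Proof:** Every router's weights are $\Delta\delta$-close to both $w$ and $w'$. By Lemmas 1 and 2, both $\nabla\Psi(w)$ and $\nabla\Psi(w')$ are $3\eta$-close to $\hat f$. Put $g=e^{-8\eta}\nabla\Psi(w')$. Then

$$e^\eta y\le g\le e^{-\eta}Y,\qquad w\cdot Y\le e^{-\eta}\Psi(w)\le e^{-\eta}\,w\cdot f^*. \tag{6}$$

By concavity, $\Gamma\ge\sum_e\gamma_e$, where

$$\gamma_e=g_e(w'_e-w_e)-\Phi_e^*(w'_e)+\Phi_e^*(w_e).$$

If $w_e$ is unchanged, then $\gamma_e=0$.

*Suppose that $w_e$ rises.* Since $\Phi'_e(y_e)\ge w_e'$, the supremum defining $\Phi_e^*(w'_e)$ is attained at some $z\le y_e$. So $\Phi_e^*(w'_e)-\Phi_e^*(w_e)\le y_e(w'_e-w_e)$, and (6) gives

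$$\gamma_e\ge\eta\delta\,w_ey_e. \tag{7}$$

Here $y_e>0$, because $\Phi'_e(y_e)>a_e$.

*Suppose that $w_e$ falls.* Since $\Phi'_e(Y_e)\le w'_e$, the same supremum can be restricted to $z\ge Y_e$. So

$$\Phi_e^*(w_e)-\Phi_e^*(w'_e)\ge Y_e(w_e-w'_e)\ge e^\eta g_e(w_e-w_e').$$

Convexity and $\Phi_e^*(0)=0$ also give $\Phi^*_e(w_e)\ge e^\delta\Phi^*_e(w'_e)$. Hence

$$\gamma_e\ge(1-e^{-\eta})\big(\Phi_e^*(w_e)-\Phi_e^*(w'_e)\big)\ge\tfrac12\eta\delta\,\Phi_e^*(w'_e). \tag{8}$$

This proves the claims about the sign of $\Gamma$. We next show that every link satisfies

$$\Phi_e(y_e)-\Phi_e(f_e^*)\le e^\delta w_eY_e-e^{-\delta}w_ef_e^*+C\gamma_e. \tag{9}$$

- If $y_e\le f^*_e\le Y_e$, the left side is nonpositive and the right side is nonnegative.
- If $f^*_e<y_e$ and the weight does not rise, the left side is at most $e^\delta w_e(y_e-f^*_e)$.
- If $f^*_e<y_e$ and the weight rises, the left side is at most $Rw_ey_e\le C\gamma_e$, by (7). The other terms on the right have a nonnegative sum.
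- If $f^*_e>Y_e$ and the weight does not fall, then $\Phi'_e(Y_e)>e^{-\delta}w_e$. The left side is at most $-e^{-\delta}w_e(f_e^*-Y_e)$.
- If $f^*_e>Y_e$ and the weight falls, then $\Phi_e(y_e)\le w'_ey_e$ and $\Phi_e(f_e^*)\ge w'_ef^*_e-\Phi^*_e(w'_e)$. Now apply (8).

Sum (9) over the links. The first two terms on the right contribute at most zero, by (6) and $2\delta\le\eta$. Thus $\Phi(y)\le\mathrm{OPT}+C\Gamma$. Finally, $y\ge e^{-13\eta}f\ge f/(1+\varepsilon)$. ■

## 5. ROBUST TRAFFIC ENGINEERING

### 5.1 Changing Traffic and Link Failures

**Proof of Theorem 2:** Let $Q_\tau$ and $w^\tau$ be the potential and the weights of round $\tau$. By Lemma 3, the left side of (3) is at most $C$ times

$$Q_T(w^{T+1})-Q_1(w^1)+\sum_{\tau=2}^T\big(Q_{\tau-1}(w^\tau)-Q_\tau(w^\tau)\big).$$

The first term is at most $\mathrm{OPT}_T$, by (5). Also $Q_1(w^1)\ge0$, because $w^1=a$.

To pass from $Q_{\tau-1}$ to $Q_\tau$, first change the traffic. Since $d^K\le R\,\mathrm{dist}_{\tau-1}$, this lowers the potential by at most $R$ times the $\tau$-th term of $V_T$. Then delete the failed links. Deletion can only increase $d^K$, and it removes nonnegative terms $\Phi^*_e$, so it cannot lower the potential. This proves (3).

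With fixed traffic and topology, $V_T=0$, which gives the count of rounds. The weights then lie on a finite grid, so $Q$ takes finitely many values. It never falls, and it increases whenever a weight rises. There are therefore finitely many rises, and hence finitely many falls. After that, Lemma 3 applies with $\Gamma=0$. ■

### 5.2 Maximum Utilization in Symmetric Networks

Maximum utilization has no bounded slope ratio. In a *symmetric* network, where each link has a reverse link of equal capacity, we can reduce it to the bounded case by giving excess traffic a detour.

Write $\chi_{u,v}=\mathbf 1_u-\mathbf 1_v$, and $\chi_e=\chi_{u,v}$ for $e=(u,v)$. Räcke's routing along a convex combination of trees is linear in the demand, and gives the following.

**Fact 2 (Räcke [11]).** *In a connected symmetric network, there is a linear map $P$ from zero-sum vectors on the nodes to antisymmetric vectors on the links, such that $[P\xi]^+$ is a flow with net supplies $\xi$, and*

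$$\sum_ec_e\,|P\chi_e|\le\alpha\,c\qquad\text{for some }1\le\alpha=O(\log N).$$

Take $\Delta=1$, $R=1+\alpha/\eta$, $W=9\alpha$ and $\kappa=\varepsilon/(8CWR)$. Each link advertises three numbers:

- a base price $b_e$, initially $1/c_e$;
- a multiplier $r_e\in[1,R]$, initially 1;
- an acceptance ratio $\theta_e\in(0,1]$, initially 1.

Routers compute the detour prices $m_e=b\cdot[P\chi_e]^+$, and set $a_e=b_e+m_e/(R-1)$ and $w_e=a_er_e$. With $x=x(w)$, pair $(s,t)$ uses the unit flow

$$\theta x_{s,t}+[P\xi_{s,t}]^+,\qquad \xi_{s,t}=\sum_e(1-\theta_e)x_{s,t,e}\,\chi_e,$$

where $\theta x$ is the entrywise product. This flow is installed as splitting ratios for the pair, in place of the stack.

Let $f=F(w)$ be the offered loads and $h$ the actual loads. Link $e$ measures $h_e$ and its accepted load $\theta_ef_e$, so it also knows $f_e$. It then makes three updates.

1. It sets $\theta_e\leftarrow\min(1,3c_e/f_e)$.
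2. It updates $r_e=w_e/a_e$ by Algorithm 2, for the cost $\Phi_e(y)=a_e\big(y+(R-1)[y-c_e]^+\big)$.
3. It sets $b_e\leftarrow\max\big(1/c_e,\ b_e(1+\kappa z_e)\big)$, where $z_e=h_e/c_e-1-4\varepsilon$.

An initial round performs only update 1.

**Theorem 3.** *Let the network be connected and symmetric, and let $D$ be fixed and routable within the capacities. Assume exact measurements and current advertisements. After the initial round, every utilization is always $O(\log N)$. Moreover, over any $T$ consecutive rounds, every link satisfies*

$$\sum_\tau h^\tau_e/c_e\le(1+5\varepsilon)T+O\big(\varepsilon^{-6}\log^7(N/\varepsilon)\big).$$

**Proof:** *Loads in one round.* We show by induction that $h\le Wc$. If this held in the previous round, then $|z_e|\le W$, so each $b_e$ and $a_e$ changed by a factor within $1\pm\kappa W$. The old and new weights are then $2\delta$-close. After the initial round they are equal. In either case Lemma 1 makes consecutive offered loads $2\eta$-close, and update 1 gives

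$$\theta_ef_e\le4c_e,\qquad(1-\theta_e)f_e\le[f_e-(1+\varepsilon)c_e]^+. \tag{10}$$

We can also write $\xi_{s,t}=\chi_{s,t}-\sum_e\theta_ex_{s,t,e}\chi_e$. Since $D$ is routable within $c$, Fact 2 gives $\sum_{s,t}D(s,t)|P\chi_{s,t}|\le\alpha c$. Hence $h\le(4+\alpha+4\alpha)c\le Wc$.

*Cost in one round.* Let $B=b\cdot c$. Fact 2 gives $m\cdot c\le\alpha B$, so $\mathrm{OPT}\le a\cdot c\le(1+\eta)B$. Let $\Gamma$ be the increase in $Q$ caused by update 2. By (10) and Lemma 3,

$$b\cdot h\le b\cdot f+\sum_em_e(1-\theta_e)f_e\le(1+\varepsilon)\,\Phi\Big(\frac f{1+\varepsilon}\Big)\le(1+2\varepsilon)B+2C\Gamma.$$

The floor in update 3 adds at most $5\kappa$ to each $b_ec_e$. So the new value of $B$ satisfies

$$B'\le B-2\kappa\varepsilon B+2\kappa C\Gamma+5\kappa E.$$

*The prices stay bounded.* For these costs, $Q=e^{-8\eta}\Psi(w)-\sum_ea_e(r_e-1)c_e$. Both terms lie in $[0,2RB]$, and both are monotone and homogeneous in $a$. Update 3 therefore changes $Q$ by at most $4\kappa WRB$.

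Put $U=B-2\kappa CQ$. By the choice of $\kappa$, we have $B/2\le U\le3B/2$ and

$$U'\le U-\kappa\varepsilon B+5\kappa E\le\big(1-\tfrac23\kappa\varepsilon\big)U+5\kappa E.$$

Initially $U\le3E/2$. Hence $U\le15E/(2\varepsilon)$ at all times, and $1\le b_ec_e\le15E/\varepsilon$.

*Averages.* Each round adds at least $\kappa z_e-\kappa^2W^2$ to $\ln b_e$. Over any $T$ rounds, it follows that

$$\sum_\tau z_e^\tau\le\kappa^{-1}\ln(15E/\varepsilon)+\kappa W^2T.$$

Since $\kappa W^2\le\varepsilon$ and $\kappa^{-1}=O(\varepsilon^{-6}\log^6N)$, the theorem follows. ■

## 6. LIMITS OF DESTINATION-BASED FORWARDING

A protocol is *destination-based* if the splitting ratios at a router depend only on the weights and the packet's destination. This includes OSPF and every rule in [1]. We allow any map from weights to ratios, including maps that create loops.

Call a routing *good* if $\Phi(f/1.1)\le1.1\,\mathrm{OPT}$.

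**Theorem 4.** *For every large $N$, there is an $N$-node network with costs of slope ratio 100 on which the following holds. Consider any destination-based protocol, with each weight confined between the least and greatest slope of its link's cost.*

*(a) If every traffic matrix has weights that give a good routing, the protocol has gain $\Omega(\sqrt N)$.*

*(b) Suppose that the weights start at $a$, and that in each round every weight is multiplied by $e^{-\delta}$, $1$ or $e^\delta$, for any fixed $\delta$. Then for some fixed traffic matrix, none of the first $\Omega(\sqrt N)$ rounds is good, even when all routers are current.*

On the same network, Theorem 2 with $\varepsilon=0.1$ and $\Delta=1$ leaves only $O(\log^3N)$ rounds that are not good.

The network is a line of nodes $1,\dots,H$, where $H=N-1$, together with a destination $t$.

- Neighbors on the line are joined in both directions, at cost 1 per unit.
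- The right exit $(H,t)$ costs $10H$ per unit.
- The left exit $(1,t)$ costs $H$ per unit up to load $1/2$, and $100H$ per unit beyond that.

Only the weight of the left exit can vary. Traffic matrix $D_j$ sends one unit from $j$ to $t$. Splitting it evenly between the exits shows that $\mathrm{OPT}\le6H$.

In a good routing of $D_j$, the left share $y$ satisfies $Hy+10H(1-y)\le7.26H$, so $y\ge1/4$. Also $y\le3/4$, since otherwise the scaled cost of the left exit exceeds $18H$. The expected number of hops along the line is at most $8H$.

Say that a set of splitting ratios *serves* $j$ if a packet from $j$ takes each exit with probability at least $1/8$, and makes at most $16H$ hops along the line in expectation.

**Lemma 4.** *One set of destination-based ratios serves at most $13\sqrt H$ sources.*

**Proof:** Suppose that it serves $i<j$. A packet from $i$ reaches $j$ with probability at least $1/8$, because the right exit cannot be taken without visiting $j$. Restart the packet at $i$ whenever it takes the left exit. By Wald's identity, it reaches $j$ within $128H$ expected hops along the line. The same bound holds from $j$ to $i$.

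Erase all hops outside $[i,j]$. What remains is an irreducible walk on this interval that reflects at both ends and has commute time at most $256H$. Such a walk is reversible, with some conductances $q_l>0$ on the $j-i$ edges. By the commute-time identity [13] and the Cauchy–Schwarz inequality, its commute time is

$$2\Big(\sum_lq_l\Big)\Big(\sum_l1/q_l\Big)\ge2(j-i)^2.$$

Hence $j-i\le\sqrt{128H}$. ■

**Proof of Theorem 4:** For (a), let the gain be $L_0$. Choose at most $7L_0+1$ values in $[H,100H]$ so that every value in this range is $((\ln2)/L_0)$-close to a chosen one. Moving from a good weight for $D_j$ to a nearby chosen value changes every load by at most a factor 2. That chosen value therefore serves $j$. Lemma 4 gives $13(7L_0+1)\sqrt H\ge H$.

For (b), the variable weight lies in $\{He^{i\delta}:0\le i<T\}$ during the first $T$ rounds, whatever the traffic. If $13T\sqrt H<H$, some source $j$ is served by none of these values. None of those rounds is good for $D_j$. ■

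## 7. CONCLUDING REMARKS

With a short stack of waypoints, one weight per link gives near-optimal TE with polylogarithmic gain. For costs of bounded slope ratio, links can find such weights from their own loads, despite stale advertisements, noisy counters and failures. Under the assumptions of Theorem 4, no choice of splitting function achieves this with destination-based forwarding.

The results are asymptotic, and the constants are large. A router may store $O(N^2\log N)$ probabilities, and we report no experiments. For maximum utilization in general directed networks, we prove that stable near-optimal weights exist, but not that a memoryless rule finds them quickly. The best gain for $(1+\varepsilon)$-shortest routing remains open between $\Omega(\varepsilon^{-1}\log N)$ and $O(\varepsilon^{-1}\log^3N)$.
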